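# Quantile Multi-Armed Bandits: A Counting Proof of Best-Arm Identification and of Its Private Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolakakis, Kalogerias, Sheffet and Sarwate showed that successive elimination finds the arm with the highest $q$-quantile, with probability at least $1-\delta$, in $O\big(\sum_i\Delta_i^{-2}\log\frac{K}{\delta\Delta_i}\big)$ pulls. We give a short elementary proof for the same algorithm, the same gaps $\Delta_i$ and arbitrary reward distributions. The proof follows $3K-2$ binomial counts, taken at thresholds that are fixed before the first pull. It needs neither confidence intervals for quantiles nor a uniform bound on the empirical distribution function. The same counts give the guarantees of the differentially private algorithm, and a two-point example gives the accompanying lower bound.

## I. Introduction

In a stochastic bandit problem a learner draws rewards from $K$ unknown distributions, called arms. In the quantile version of best-arm identification, the learner must name the arm whose $q$-quantile is largest.

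Nikolakakis, Kalogerias, Sheffet and Sarwate [1] solve this problem exactly with the algorithm SEQ, which compares order statistics. Their main result [1, Theorems 3 and 4] states that SEQ is $\delta$-PAC and bounds its number of pulls.

An analysis of SEQ only has to decide which of two order statistics is larger. For that it suffices to exhibit a number between them, and this number can be chosen in advance. One threshold protects the best arm from all other arms in all rounds. One further threshold for each suboptimal arm forces its elimination.

The contributions of this paper are as follows.

- We prove the main result of [1] at full strength, with explicit constants (Theorem 1). The only probabilistic tool is a binomial tail bound, whose proof is included.
- We prove a lower bound for every $q\in(0,1)$ (Theorem 2). For $q\ge1/5$ it implies [1, Theorem 5], whose proof uses $q>1/3$. For $q<1/5$ we do not claim the constant printed there.
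- We prove the guarantees of the private algorithm [1, Theorems 6–8] (Theorems 3 and 4). A formula in terms of counts replaces the case analysis of its sensitivity.

### A. Prior Work

Successive elimination is due to Even-Dar, Mannor and Mansour [2]. Its use for quantiles goes back to Szörényi et al. [3], whose bounds were sharpened by David and Shimkin [4] and by Howard and Ramdas [5]. Lau and Scarlett [6] study a variant in which the learner sees only comparisons with thresholds of its choice.

*1) Comparison with confidence-interval approaches.* The proof in [1] first builds confidence intervals for the $q$-quantiles. It then bounds their endpoints by quantiles at levels $q\pm(2\mathrm D(n)+1/n)$, which move with the round $n$. These second bounds, labelled (A) and (B) there, do not follow from coverage of the $q$-quantile alone and require concentration at further levels.

The shortest earlier route that we know controls all levels at once. Szörényi et al. [3] do so with the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [7], a substantial theorem on empirical processes. Howard and Ramdas [5] use a time-uniform extension of it. Our proof omits the coverage statement, the moving levels and the uniform inequality.

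The individual ingredients are not new. The correspondence between ranks and counts is classical and is used in [5, Section 2] and [1, Appendix B]. Points lying between two quantiles appear in [1, Appendix C], where they serve to decide whether the gap is positive. For means, a fixed reference point between arms is used in the analysis of LUCB [8]. What we add is the observation that counts at $K$ fixed thresholds carry the entire analysis.

*2) Prior work on differential privacy.* The private algorithm of [1] combines the epochs of Sajed and Sheffet [9] with the Laplace mechanism [10]. Our formula for its score is a two-sample analogue of the interior-point score used in private learning of thresholds [11].

## II. Problem Statement

Fix $q,\delta\in(0,1)$ and $K\ge2$. Arm $k$ has real i.i.d. rewards $X^k_1,X^k_2,\dots$ with distribution function $F_k$, and the arms are independent. We regard these infinite sequences as drawn in advance, and write $X^k$ for a generic reward. Logarithms are natural unless a base is shown.

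**Definition 1.** For $p\in(0,1)$ let $F_k^{-1}(p)=\inf\{x:F_k(x)\ge p\}$. The *best arm* $i^*$ is the maximizer of $F_k^{-1}(q)$, assumed unique as in [1]. An algorithm is *$\delta$-PAC* if it stops and returns $i^*$ with probability at least $1-\delta$. Its total number of pulls is denoted by $\tau$.

We have $F_k<p$ to the left of $F_k^{-1}(p)$ and $F_k\ge p$ to its right. Taking one-sided limits gives

$$\mathbb P\big(X^k<F_k^{-1}(p)\big)\le p\le \mathbb P\big(X^k\le F_k^{-1}(p)\big).\tag{1}$$

Given $n$ rewards of arm $k$, let $X^k_{(r)}$ be the $r$-th smallest. Let $N^k_n(\le t)$ and $N^k_n(<t)$ count the rewards that are at most $t$ and less than $t$, respectively. For $1\le r\le n$, with or without ties,

$$X^k_{(r)}\le t\iff N^k_n(\le t)\ge r,\qquad X^k_{(r)}<t\iff N^k_n(<t)\ge r.\tag{2}$$

## III. Concentration Bound

At a fixed threshold each count is binomial. We use Hoeffding's inequality [12]: if $N\sim\mathrm{Bin}(n,p)$ and $u>0$, then

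$$\mathbb P(|N-np|\ge nu)\le2e^{-2nu^2}.\tag{3}$$

To verify it, put $\psi(\theta)=\log(1-p+pe^\theta)-p\theta$. Then $\psi(0)=\psi'(0)=0$, and $\psi''\le1/4$ because $\psi''(\theta)$ is the variance of a Bernoulli variable. Hence $\mathbb E e^{\theta(N-np)}\le e^{n\theta^2/8}$. Markov's inequality with $\theta=\pm4u$ gives (3).

## IV. Optimal Best-Arm Identification for Quantile Bandits

### A. Successive Elimination Algorithm

Define

$$\mathrm D(n)=\sqrt{\frac{\log(4Kn^2/\delta)}{2n}}.$$

This sequence decreases and satisfies $n\mathrm D(n)\ge1$. Let $n_*$ be the least $n\ge2$ with $\mathrm D(n)\le\min\{q,1-q\}$. For $n\ge n_*$ the ranks

$$r_n=\max\{1,\lfloor n(q-\mathrm D(n))\rfloor\},\qquad s_n=\lceil n(q+\mathrm D(n))\rceil$$

lie in $\{1,\dots,n\}$. The maximum with $1$ is the convention of [1] for ranks out of range.

> **Algorithm 1 (SEQ [1]).** Make all arms active and pull each $n_*$ times. In rounds $n=n_*+1,n_*+2,\dots$, as long as more than one arm is active:
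>
> 1. Pull each active arm once, so that it has $n$ rewards.
> 2. Go through the ordered pairs $(j,i)$ of distinct active arms, and remove $i$ if $X^j_{(r_n)}\ge X^i_{(s_n)}$.
>
> Return the remaining arm.

### B. Suboptimality Gap

**Definition 2** ([1]). The *gap* of an arm $i\ne i^*$ is

$$\Delta_i=\sup\big\{\eta\in[0,\min\{q,1-q\}):F_i^{-1}(q+\eta)\le F_{i^*}^{-1}(q-\eta)\big\}.$$

As in [1], all gaps are assumed positive. We now choose the thresholds.

The first is $x^*=F_{i^*}^{-1}(q)$. Every other arm has $F_i^{-1}(q)<x^*$, so (1) gives

$$\mathbb P(X^{i^*}<x^*)\le q\le\mathbb P(X^i<x^*)\qquad(i\ne i^*).\tag{4}$$

For $i\neq i^*$ and $0<\eta<\Delta_i$, put $t_i=F_i^{-1}(q+\eta)$. Quantile functions are nondecreasing, so $t_i\le F_{i^*}^{-1}(q-\eta)$ by Definition 2. Now (1) gives

$$\mathbb P(X^{i^*}<t_i)\le q-\eta,\qquad \mathbb P(X^i\le t_i)\ge q+\eta.\tag{5}$$

### C. Analysis

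**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 stops, returns $i^*$, and satisfies*

$$\tau\le130\sum_{i\ne i^*}\frac1{\Delta_i^2}\log\frac{8K}{\delta\Delta_i}\le325\sum_{i\ne i^*}\frac{\log\frac K\delta+\log\frac1{\Delta_i}}{\Delta_i^2}.$$

Choose each $t_i$ with $\eta=\frac34\Delta_i$, and consider the $3K-2$ counts

$$N^k_n(<x^*)\quad(1\le k\le K),\qquad N^{i^*}_n(<t_i),\quad N^i_n(\le t_i)\quad(i\ne i^*).\tag{6}$$

Let $\mathcal E$ be the event that, for every $n\ge2$, each count differs from its mean by less than $n\mathrm D(n)$.

**Lemma 1.** $\mathbb P(\mathcal E^c)\le\delta$.

*Proof.* By (3) and a union bound,
$$\mathbb P(\mathcal E^c)\le3K\sum_{n\ge2}\frac{\delta}{2Kn^2}=\frac32\Big(\frac{\pi^2}6-1\Big)\delta<\delta.\qquad\square$$

*Proof of Theorem 1.* Assume $\mathcal E$ and write $\mathrm D=\mathrm D(n)$.

*The best arm is never removed.* For every round $n$ and every $i\ne i^*$, (4) gives

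$$N^i_n(<x^*)>n(q-\mathrm D)\ge0,\qquad N^{i^*}_n(<x^*)<n(q+\mathrm D)\le s_n.$$

The first count is an integer, so it is at least $r_n$. By (2),

$$X^i_{(r_n)}<x^*\le X^{i^*}_{(s_n)}.$$

Thus $i$ does not remove $i^*$.

*Arm $i\ne i^*$ does not survive a round with $\mathrm D\le\Delta_i/4$.* In such a round $\eta\ge3\mathrm D$. Hence (5) and $n\mathrm D\ge1$ give

$$N^i_n(\le t_i)>n(q+2\mathrm D)\ge s_n,\qquad N^{i^*}_n(<t_i)<n(q-2\mathrm D)\le r_n.$$

By (2),

$$X^i_{(s_n)}\le t_i\le X^{i^*}_{(r_n)}.$$

Thus $i^*$ removes $i$, if $i$ is still active.

*Counting the pulls.* Put $M_i=64\Delta_i^{-2}\log\frac{8K}{\delta\Delta_i}$ and let $n\ge M_i$. The inequality $\log y\le y$ at $y=n\Delta_i^2/32$ yields

$$2n\mathrm D^2=\log\frac{8^4K}{\delta\Delta_i^4}+2\log\frac{n\Delta_i^2}{32}\le4\log\frac{8K}{\delta\Delta_i}+\frac{n\Delta_i^2}{16}\le\frac{n\Delta_i^2}8.$$

So $\mathrm D\le\Delta_i/4$. Since $\Delta_i\le\min\{q,1-q\}$, this also shows that $n_*\le\lceil M_i\rceil$. Arm $i$ is therefore pulled at most $\lceil M_i\rceil+1\le\frac{65}{64}M_i$ times.

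The best arm is pulled as often as the last arm to be removed, so it at most doubles the total. This proves the first bound. The second follows from $K/(\delta\Delta_i)\ge4$. $\square$

This completes the proof of the main result. The next theorem shows that the dependence on the gaps is optimal up to logarithms. In it, a $\delta$-PAC policy is one that is $\delta$-PAC on every instance with a unique best arm and positive gaps.

**Theorem 2.** *Let $0<\Delta<\frac12\min\{q,1-q\}$. There is a $K$-armed instance with all gaps equal to $\Delta$ on which every $\delta$-PAC policy satisfies*

$$\mathbb E\tau\ge(K-1)\,\frac{q(1-q)}{8\Delta^2}\log\frac1{4\delta}.$$

For $q\ge1/5$ the factor $q(1-q)/8$ is at least the factor $3(1-q)^2/100$ of [1, Theorem 5].

*Proof.* We write out the standard change of measure of Bretagnolle and Huber (see [13, Chapters 14 and 33]), which is also used in [1].

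Let arm $1$ always pay $1$. Let every other arm pay $0$ with probability $q+\Delta$ and $2$ otherwise. Then arm $1$ is best and all gaps equal $\Delta$. Fix $j\ne1$, and let $\mathbb P'$ be the law obtained when arm $j$ instead pays $0$ with probability $q-\Delta$. Under $\mathbb P'$, arm $j$ is the unique best arm and all gaps are positive.

We may assume $\mathbb E\tau<\infty$ and $\delta<1/4$. Let $T_j$ be the number of pulls of arm $j$, and let $W$ be the log-likelihood ratio of the observed rewards, $\mathbb P$ against $\mathbb P'$. Wald's identity gives $\mathbb EW=\kappa\,\mathbb ET_j$, where $\kappa$ is the Kullback–Leibler divergence between the two laws of arm $j$. From $\log y\le y-1$,

$$\kappa\le\frac{(2\Delta)^2}{(q-\Delta)(1-q+\Delta)}\le\frac{8\Delta^2}{q(1-q)}.$$

Let $B_1$ be the event of stopping with answer $j$, and $B_2$ the event of stopping with any other answer. Then $\mathbb P(B_1)\le\delta$, $\mathbb P'(B_2)\le\delta$, and $\mathbb P'(B_l)=\mathbb E[\mathbf 1_{B_l}e^{-W}]$. The Jensen and Cauchy–Schwarz inequalities give

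$$e^{-\mathbb EW/2}\le\mathbb Ee^{-W/2}\le\sum_{l=1}^2\sqrt{\mathbb P(B_l)\mathbb P'(B_l)}\le2\sqrt\delta.$$

Hence $\kappa\,\mathbb ET_j\ge\log\frac1{4\delta}$. Sum over $j\ne1$. $\square$

## V. The Private Algorithm

### A. Differential Privacy and Quantiles

Two reward arrays are *neighbors* if they differ in one entry. The output of an algorithm consists of its sequence of pulls and its answer. The algorithm is *$\epsilon$-differentially private under continual observation* if replacing the array by a neighbor changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

Let $\delta<1/2$. The private algorithm runs in epochs $h=h_*,h_*+1,\dots$, where $h_*$ is the least positive integer with $2^{-h_*-1}\le\min\{q,1-q\}$. If $m$ arms are active at the start of epoch $h$, its parameters are

$$\Gamma=2^{-h},\qquad\beta=\frac{2(m-1)}\epsilon,\qquad\lambda=\log\frac{6mh^2}\delta,\qquad\Lambda=\log\frac{6m^2h^2}\delta,$$

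$$n=\Big\lceil\max\Big\{\frac{16}{\Gamma^2},\frac{32\beta}\Gamma\Big\}\lambda\Big\rceil,\qquad r=\lfloor n(q-\Gamma/2)\rfloor,\qquad s=\lceil n(q+\Gamma/2)\rceil.$$

In this section, counts and order statistics refer to the $n$ rewards drawn in the current epoch. The *score* $S_{a,b}$ is the largest integer $\ell\ge0$ such that

$$r-\ell\ge1,\qquad s+\ell\le n,\qquad X^b_{(s+\ell)}\le X^a_{(r-\ell)}.\tag{7}$$

If there is no such $\ell$, the score is $0$. The pseudocode in [1] also admits the nonexistent rank $r-\ell=0$. We exclude it, because reading it as rank $1$ would let a single reward change the score by $2$.

**Lemma 2.** *The score satisfies*

$$S_{a,b}=\max\Big\{0,\ \max_{t\in\mathbb R}\min\big\{N^b_n(\le t)-s,\ r-1-N^a_n(<t)\big\}\Big\}.\tag{8}$$

*In particular, changing one reward changes it by at most $1$.*

*Proof.* By (2), an integer $\ell\ge0$ satisfies (7) if and only if some $t$ has $N^b_n(\le t)\ge s+\ell$ and $N^a_n(<t)\le r-\ell-1$. This is (8). One reward changes each count by at most $1$, and maxima and minima preserve this bound. $\square$

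### B. Differentially Private Successive Elimination

> **Algorithm 2 (DP-SEQ [1]).** Make all arms active. While more than one arm is active, run the next epoch:
>
> 1. Draw $n$ fresh rewards from each active arm.
> 2. For each ordered pair $(a,b)$ of distinct active arms, draw an independent $Z_{a,b}$ with density $e^{-|z|/\beta}/(2\beta)$. Remove $b$ if $S_{a,b}+Z_{a,b}\ge2\beta\Lambda$.

**Theorem 3.** *Algorithm 2 is $\epsilon$-differentially private under continual observation.*

*Proof.* The output is determined by the sequence of active sets. Fix two neighboring arrays and a finite initial part of this sequence. That part determines the disjoint blocks of entries read in its epochs, and its probability is a product of one transition probability per epoch.

At most one factor involves the changed entry. In that epoch at most $2(m-1)$ scores change, each by at most $1$ by Lemma 2. The joint density of the noisy scores therefore changes by a factor of at most $e^{2(m-1)/\beta}=e^\epsilon$, and so does the transition probability. The bound passes from finite initial parts to all events by the monotone class theorem. $\square$

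**Theorem 4.** *With probability at least $1-\delta$, Algorithm 2 keeps $i^*$ and removes each $i\ne i^*$ by epoch $h_i=\lceil\log_2(1/\Delta_i)\rceil$. On this event the number of pulls of each $i\ne i^*$ is*

$$O\left(\Big(\frac1{\Delta_i^2}+\frac K{\epsilon\Delta_i}\Big)\log\Big(\frac K\delta\log\frac1{\Delta_i}\Big)\right).$$

*Proof.* Condition on the history before an epoch $h$ in which $i^*$ is active. Since $\lambda>3$, $\Gamma\le1/2$ and $\Lambda\le2\lambda$, we have $n\Gamma\ge96$ and $n\Gamma\ge16\beta\Lambda$.

For each active $i\ne i^*$ with $\Delta_i\ge\Gamma$, choose $t_i$ with $\eta=\Gamma-1/n$. Consider the counts in (6) at these thresholds, together with the counts at $x^*$ of all active arms. There are at most $3m$ of them. Call the epoch *good* if each differs from its mean by less than $n\Gamma/4$, and all $|Z_{a,b}|\le\beta\Lambda$. By (3), the epoch fails to be good with probability at most

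$$6me^{-2\lambda}+m^2e^{-\Lambda}\le\frac\delta{3h^2}.$$

In a good epoch, (4) gives $N^{i^*}_n(<x^*)<s$, and $N^a_n(<x^*)>r$ for every active $a\ne i^*$. In formula (8) for $S_{a,i^*}$, the first term of the minimum is then negative for $t<x^*$, and the second is negative for $t\ge x^*$. Thus $S_{a,i^*}=0$, and $i^*$ survives.

If $i$ is active and $\Delta_i\ge\Gamma$, take $t=t_i$ in (8). By (5),

$$S_{i^*,i}\ge\frac{n\Gamma}4-3\ge\frac{3n\Gamma}{16}\ge3\beta\Lambda,$$

so a good epoch removes $i$.

Summing over the possible indices of the first bad epoch shows that all epochs are good with probability at least $1-\sum_{h\ge1}\delta/(3h^2)>1-\delta$. Also $h_i\ge h_*$, since $\Delta_i\le\min\{q,1-q\}$. This proves the first claim.

On this event arm $i$ is pulled at most

$$\sum_{h=1}^{h_i}\Big[1+\Big(16\cdot4^h+\frac{64K\,2^h}\epsilon\Big)\log\frac{6Kh_i^2}\delta\Big]$$

times. Summing the geometric series and using $2^{h_i}\le2/\Delta_i$ gives the second claim. $\square$

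## VI. Discussion and Future Directions

The proof of Theorem 1 rests on two chains of inequalities: $X^i_{(r_n)}<x^*\le X^{i^*}_{(s_n)}$ in every round, and $X^i_{(s_n)}\le t_i\le X^{i^*}_{(r_n)}$ in late rounds. The first contains a strict inequality and the second does not, exactly as the elimination rule requires. Atoms and ties therefore need no separate treatment.

We have not revisited the description of the gap as a distance in total variation [1, Theorem 2], which none of the proofs above uses. We also leave open the question, raised in [1], of whether the factor $K$ in the privacy term of Theorem 4 is necessary.
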